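\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ones}{\mathbf 1}
\newcommand{\reals}{\mathbf R}
\newcommand{\conv}{\mathop{\bf conv}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Tight Welfare Guarantees for Multidimensional\\ Blockchain Fees with Patient Transactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much welfare the multidimensional version of EIP-1559
guarantees when transactions wait in a mempool. Transactions are chosen by an
adversary, but are small, patient, truthfully reported, and of bounded value
per unit of resource, and builders maximize value net of fees. With $m$
resources, we show that the mechanism obtains a fraction $m/(2m-1)$ of the
welfare of any clairvoyant schedule whose delays are sublinear in the horizon,
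up to terms that vanish for a long horizon and a small step size and price
floor. This fraction is optimal: no market with monotone fees and sublinear
excess consumption guarantees more, even if it knows the future. For stationary
demand, the same fraction is optimal with no restriction on delays. For
adversarial demand and unrestricted delays, the optimal fraction is $2/3$ for
two resources and $1/2$ for five or more, and the mechanism again attains it;
for three and four resources we leave a gap.
\end{abstract}

\section{Introduction}
A blockchain can sustain only so much computation, data, and storage per block.
A common way to ration these resources is to give each one a \emph{base fee},
which rises when consumption is above a target and falls when it is below.
Ethereum does this for gas~\cite{eip1559} and, separately, for blobs.
Diamandis, Evans, Chitra, and Angeris~\cite{deca} derive such rules for any
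number of resources, as first order methods for the dual of a welfare
maximization problem.

\paragraph{Regret.}
Angeris, Diamandis, and Moallemi~\cite{adm} ask whether these rules are optimal
against an adversary. They prove that, over $T$ blocks, the rules have average
regret $O(1/\sqrt T)$, and that this rate cannot be improved. The regret is
measured in the dual objective, against one fixed vector of prices. It does not
say how the value of the included transactions compares with the value of the
best schedule.

\paragraph{Waiting transactions.}
That comparison is delicate, because a transaction that is priced out of one
block stays in the mempool. A planner may hold back a valuable transaction in
order to pack it with a later one that uses different resources, while a market
serves it at once. With one resource this costs essentially nothing~\cite{bn}.
With two or more, every online algorithm loses a constant fraction of the
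welfare~\cite{bn,ben}.

\paragraph{Optimality.}
The question of~\cite{adm} therefore has two parts. What fraction of the
optimal welfare does the multiplicative base fee rule guarantee? And would some
other way of setting fees guarantee more? One might, for example, couple the
updates of different resources, charge nonlinear fees, read the mempool, or
forecast demand.

\paragraph{This paper.}
We answer both parts for small, patient, truthfully reported transactions of
bounded value per unit of resource, with the builder of~\cite{adm}, who
maximizes value net of fees. The table gives the fraction of a clairvoyant
planner's welfare that can be guaranteed with $m$ resources, for a long horizon
and a small step size and price floor.
\begin{center}
\small
\begin{tabular}{l|ccccc}
Demand; planner's delay & $m=1$ & $m=2$ & $m=3$ & $m=4$ & $m\ge5$\\ \hline
adversarial; $o(T)$ & $1$ & $2/3$ & $3/5$ & $4/7$ & $m/(2m-1)$\\
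stationary; unrestricted & $1$ & $2/3$ & $3/5$ & $4/7$ & $m/(2m-1)$\\
adversarial; unrestricted & $1$ & $2/3$ & $[0.5,\,0.585]$ & $[0.5,\,0.530]$ & $1/2$
\end{tabular}
\end{center}
The first column is due to~\cite{bn}. The multiplicative rule attains every
entry, and no market with monotone fees and $o(T)$ excess consumption exceeds
it, even with knowledge of the future. (For the two intervals, these statements
refer to the left and right endpoints, respectively.) We also show that the
builder need not optimize at all. If prices are updated after every transaction
and the hard block limit is dropped, the same guarantees hold whatever the
order in which transactions are served.

The proof turns the market's prices, which may oscillate forever, into a slowly
varying dual solution for the planner's problem. It does so by running
backwards in time and repeatedly taking the shortest vector in a convex hull of
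prices, for a particular Euclidean norm.

\subsection{Related work}
We review the closest results and the sources of our techniques.

\paragraph{Blockchain resource pricing.}
Babaioff and Nisan~\cite{bn} show that EIP-1559 has nearly optimal welfare for
one resource and patient users, with any builder that produces maximal blocks.
We use their notion of slack. The closest work to ours is that of Ben Eliezer
and Nisan~\cite{ben}, who treat several resources. They prove a guarantee for
multidimensional EIP-1559 that tends to $1/3$ as the step size vanishes, for a
builder that maximizes gross, rather than net, value. They also prove a
guarantee of $1/2$ for myopic packing without fees, and show that a builder
that greedily sorts by value-to-fee ratio may obtain only $O(1/m)$. Finally,
they show that no algorithm that always prefers a dominating transaction
guarantees more than $m/(2m-1)$. This constant, and the dominance condition
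of~\S\ref{sec:lower}, are theirs. Our contribution is to show that the constant
is attained, by the usual update rule, for two resources and whenever the
planner's delays are sublinear, and that it is not attainable with unrestricted
delays when $m\ge3$. Other papers compare one price with
several~\cite{lnpr,kkpz}, set fees by stochastic control~\cite{cmw}, or study
incentives~\cite{rou}, which we do not consider.

\paragraph{Online allocation.}
Our arguments are instances of dual fitting~\cite{buchbinder}. Primal guarantees
for price updates, and the use of a potential function of the backlog, are
familiar from network control and online allocation~\cite{neely,blm}. Those
analyses give near optimality when prices move little over the time scale on
which the benchmark balances demand. Here the step size is fixed and that time
scale may be far longer. The backward recursion we use is a variant of
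Gilbert's method for finding a point of minimum norm~\cite{gilbert}.

\section{Problem set up}\label{sec:setup}
In this section, we describe the planner and the market, and then extract from
the market a sequence of prices that explains its decisions. Inequalities
between vectors, the minimum $\wedge$, the maximum $\vee$, and the positive
part $(\cdot)_+$ are all elementwise.

\subsection{The planner's problem}

\paragraph{Transactions and resources.}
There are blocks $t=1,\dots,T$ and $m$ resources, measured so that the target
consumption per block is the all-ones vector $\ones$. There are finitely many
transactions. Transaction $j$ can be included in any block from $r_j$ on,
consumes a nonzero vector $a_j\in\reals^m_+$, and has a value $v_j$ that does
not depend on when it is included. We assume only that
\begin{equation}\label{eq:values}
    0\le v_j\le M\,\ones^Ta_j
\end{equation}
for some $M>0$. Our guarantees hold for every such sequence, so the adversary
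may be adaptive.

\paragraph{Schedules.}
A \emph{schedule} puts a fraction $x_{jt}\ge0$ of transaction $j$ in block $t$,
with $\sum_t x_{jt}\le1$ and $x_{jt}=0$ for $t<r_j$. Its welfare is
$\sum_{j,t}v_jx_{jt}$ and its consumption is $y_t=\sum_j a_jx_{jt}$. It has
\emph{slack} $\sigma$ if
\[
    \sum_{t\in I}y_t\le(|I|+\sigma)\ones
\]
for every interval $I$ of blocks, and \emph{delay} $D$ if $x_{jt}=0$ for
$t>r_j+D$. We write $W^\star(\sigma,D)$ for the largest welfare of a schedule
with slack $\sigma$ and delay $D$. The usual offline optimum is
$W^\star(0,\infty)$.

\subsection{The fee market}

\paragraph{Price update.}
Fix a block limit $b$ with $\ones\le b\le B\ones$, a step size $\eta>0$ with
$e^{\eta B}\le2$, and a price floor $0<\eps\le M$. The prices follow the
multiplicative rule of~\cite{deca,adm}, with a floor as in~\cite{bn,ben}. We
write it in terms of a \emph{backlog} $z_t\in\reals^m_+$ (see, e.g.,~\cite{bff}):
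\begin{equation}\label{eq:update}
    z_1=0,\qquad p_t=\eps\exp(\eta z_t),\qquad z_{t+1}=(z_t+y_t-\ones)_+ .
\end{equation}

\paragraph{Block building.}
The mempool at block $t$ holds the transactions that have arrived and have not
yet been included. The builder includes a set of whole transactions from it,
each with $v_j\ge p_t^Ta_j$, whose total consumption satisfies $y_t\le b$. We
compare its \emph{surplus}, the sum of $v_j-p_t^Ta_j$ over this set, with the
linear program
\begin{equation}\label{eq:packing}
\begin{aligned}
    &\text{maximize} && \textstyle\sum_j(v_j-p_t^Ta_j)x_j\\
    &\text{subject to} && \textstyle\sum_j a_jx_j\le b,\quad 0\le x\le\ones,
\end{aligned}
\end{equation}
where $j$ ranges over the mempool. We assume that, in every block, the optimal
value of~\eqref{eq:packing} is at most $1+\delta$ times the surplus. We write
$s_j$ for the block that includes $j$, with $s_j=T+1$ if there is none, and $W$
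for the total value of the included transactions.

\paragraph{Small transactions.}
Let $\tau_t\ge0$ be an optimal dual variable for the block limit
in~\eqref{eq:packing}. If $a_j\le\kappa b$ for all $j$, where $\kappa<1/m$, then
a builder who maximizes surplus has $\delta\le m\kappa/(1-m\kappa)$
(cf.~\cite[Lemma~2.2]{ben}). Indeed, a basic optimal solution has at most $m$
fractional entries. Each has objective coefficient
$\tau_t^Ta_j\le\kappa\tau_t^Tb$, which is at most $\kappa$ times the optimal
value, and we may drop them all.

\paragraph{Bounds.}
Define
\[
    P=3mBM,\qquad \Delta=\frac1\eta\log\frac P\eps .
\]
The price of resource $i$ rises only if $(y_t)_i>1$, in which case
$(p_t)_i\le p_t^Ty_t\le mBM$ by~\eqref{eq:values}. So no price ever exceeds
$2mBM$, and $z_t\le\Delta\ones$ for all $t\le T+1$. Since
$y_t-\ones\le z_{t+1}-z_t$, the market's schedule has slack $\Delta$, which does
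not depend on $T$.

\subsection{Supporting prices}
When the block limit binds, the base fee alone does not determine which
transactions are included. We therefore work with the \emph{supporting prices}
$\pi_t=p_t+\tau_t$, where $\tau_t$ plays the role of a priority fee. Since
$\tau_t^Tb\le mBM$, we have $0\le\pi_t\le P\ones$. For an included transaction
we write $\rho_j=\pi_{s_j}$.

\paragraph{Errors.}
By duality, the optimal value of~\eqref{eq:packing} is
$\tau_t^Tb+\sum_j(v_j-\pi_t^Ta_j)_+$. Subtracting the surplus leaves
\[
    \tau_t^T(b-y_t)+\sum_{j:\,r_j\le t<s_j}(v_j-\pi_t^Ta_j)_+
    +\sum_{j:\,s_j=t}(\pi_t^Ta_j-v_j)_+ .
\]
Sum this over $t$. Let $e_0\ge0$ be the total of the first terms and $e_j\ge0$
the total of the terms involving transaction $j$. Then
\begin{equation}\label{eq:errors}
    e_0+\sum_j e_j\le\delta W.
\end{equation}
For every transaction $j$ and every $t$ with $r_j\le t<s_j$,
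\begin{equation}\label{eq:waiting}
    \pi_t^Ta_j\ge v_j-e_j .
\end{equation}
If $j$ is included, then, in addition,
\begin{equation}\label{eq:included}
    \rho_j^Ta_j\le v_j+e_j,\qquad
    \pi_t^Ta_j\ge\rho_j^Ta_j-e_j\quad\text{for } r_j\le t<s_j .
\end{equation}

\section{Bounding the gap}\label{sec:gap}
We now bound the planner's welfare in terms of the market's. We state the
results first, for the market of~\S\ref{sec:setup} and any transactions
satisfying~\eqref{eq:values}.

\paragraph{Results.}
The main result holds for any number of resources.

\begin{theorem}\label{thm:main}
Let $\sigma,D\ge0$, and suppose that $L=\lceil D+\sigma+\Delta\rceil$ is at
most $T$. Then
\[
    W^\star(\sigma,D)\le e^{\eta B}\Big(2-\frac1m+2\delta\Big)W
    +4m\eps T+9m^{3/2}P\sqrt{LT}.
\]
\end{theorem}

The last term is $o(T)$ whenever $D+\sigma=o(T)$. The market does not know $D$,
$\sigma$, or $T$. Taking $\sigma=\Delta$ gives the planner as much slack as the
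market has. The second result removes the restriction on delay.

\begin{theorem}\label{thm:any}
If $m=2$, then
\[
    W^\star(0,\infty)\le e^{\eta B}\Big(\frac32+2\delta\Big)W+8\eps T+9P\Delta .
\]
For every $m$, we have $W^\star(0,\infty)\le e^{\eta B}(2+2\delta)W+4m\eps T$.
\end{theorem}

\paragraph{Discussion.}
Given any \emph{reference prices} $w_t$, the welfare of a planner without slack
is at most the worth of its capacity, $\sum_t\ones^Tw_t$, plus the best surplus
available to each transaction. Each of the two terms can be made at most about
$W$, which gives a factor of two. To improve on this, we credit each included
transaction with a part of its payment that it would also have to make at the
reference prices. The goal is to find reference prices for which these credits,
together with a fraction $1-1/m$ of all payments, cover the worth of the
capacity.

\subsection{Constructing general bounds}

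\paragraph{Credit functions.}
A \emph{credit function} $c:\reals^m_+\to\reals^m_+$ acts separately on each
coordinate, by concave nondecreasing functions with $0\le c_i(u)\le u$. A
sequence $c_1,\dots,c_T$ of credit functions has \emph{variation} at most $V$ if
\[
    \sum_{t=2}^T\sum_{i=1}^m\sup_{u\ge0}|c_{t,i}(u)-c_{t-1,i}(u)|\le V.
\]
The following lemma is the only place, apart from the bounds
of~\S\ref{sec:setup}, where we use the update rule. It says that a resource is
nearly fully used, on average, at the times when its price is high.

\begin{lemma}\label{lem:revenue}
Let $c_t$ be credit functions with variation at most $V$, let $0\le\gamma\le1$,
and set $f_t(p)=c_t(p)+\gamma p$. Then
\[
    \sum_{t=1}^T\ones^Tf_t(\pi_t)\le e^{\eta B}\sum_{j:\,s_j\le T}f_{s_j}(\rho_j)^Ta_j
    +4m\eps T+2\Delta V+2e_0 .
\]
\end{lemma}

\paragraph{Proof.}
Fix a resource and drop its index. The function $f_t$ is concave and
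nondecreasing, with $0\le f_t(u)\le2u$. It is therefore $2$-Lipschitz, and
$f_t(\lambda u)\le\lambda f_t(u)$ for $\lambda\ge1$. For $z\in\reals$, define
\[
    \Psi_t(z)=\int_0^zf_t(\eps e^{\eta u})\,du .
\]
Since $\Psi_t\ge-2\eps$ on $[-1,0]$, we have
$\Psi_t(z_{t+1})\le\Psi_t(z_t+y_t-1)+2\eps$. We also have
\begin{align*}
    \Psi_t(z_t+y_t-1)-\Psi_t(z_t-1)&\le e^{\eta(B-1)}y_tf_t(p_t),\\
    \Psi_t(z_t)-\Psi_t(z_t-1)&\ge e^{-\eta}f_t(p_t).
\end{align*}
Combining the three inequalities gives
\begin{equation}\label{eq:drift}
    f_t(p_t)\le e^{\eta B}y_tf_t(p_t)+e^\eta\big(\Psi_t(z_t)-\Psi_t(z_{t+1})+2\eps\big).
\end{equation}
Because $z_1=0$ and $0\le z_t\le\Delta$,
\[
    \sum_{t=1}^T\big(\Psi_t(z_t)-\Psi_t(z_{t+1})\big)
    \le\sum_{t=2}^T\big(\Psi_t(z_t)-\Psi_{t-1}(z_t)\big)
    \le\Delta\sum_{t=2}^T\sup_{u\ge0}|c_t(u)-c_{t-1}(u)|.
\]
To pass from $p_t$ to $\pi_t$, let $g_t=f_t(\pi_t)-f_t(p_t)\in[0,2\tau_t]$.
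Since $b\ge1$ and $y_t\le b$,
\[
    g_t\le g_tb\le e^{\eta B}y_tg_t+2\tau_t(b-y_t).
\]
Add this to~\eqref{eq:drift}, sum over blocks and resources, and use
$e^\eta\le2$. \qed

\paragraph{Certificates.}
Both theorems follow from the next bound. In it, $h_j$ should be thought of as
what transaction $j$ pays at the reference prices.

\begin{lemma}\label{lem:cert}
Let $c_t$, $V$, and $\gamma$ be as in lemma~\ref{lem:revenue}. Suppose that the
vectors $w_t\in\reals^m_+$ and the numbers $h_j$ satisfy
\begin{align}
    \ones^Tw_t&\le\ones^Tc_t(\pi_t)+\gamma\ones^T\pi_t &&\text{for every block $t$},\label{eq:cover}\\
    h_j&\ge v_j-e_j &&\text{if $j$ is never included},\label{eq:never}\\
    h_j&\ge c_{s_j}(\rho_j)^Ta_j-e_j &&\text{if $j$ is included}.\label{eq:credit}
\end{align}
Then
\[
    \sum_j(v_j-h_j)_++\sum_{t=1}^T\ones^Tw_t
    \le e^{\eta B}(1+\gamma+2\delta)W+4m\eps T+2\Delta V.
\]
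\end{lemma}

\paragraph{Proof.}
If $j$ is never included, then $(v_j-h_j)_+\le e_j$. If it is included, then
\eqref{eq:included} and~\eqref{eq:credit} give
\[
    (v_j-h_j)_++c_{s_j}(\rho_j)^Ta_j\le\max\{\rho_j^Ta_j,\;v_j+e_j\}=v_j+e_j,
\]
so $(v_j-h_j)_++f_{s_j}(\rho_j)^Ta_j\le(1+\gamma)v_j+2e_j$. Now bound
$\sum_t\ones^Tw_t$ by~\eqref{eq:cover} and lemma~\ref{lem:revenue}, add
$\sum_j(v_j-h_j)_+$, and apply~\eqref{eq:errors}. \qed

\subsection{Minimum norm prices}
In this subsection we prove theorem~\ref{thm:main}. Set $\gamma=1-1/m$ and
$\beta=(1-2/m)_+$, and define the inner product
\[
    \langle w,p\rangle=w^Tp+\beta(\ones^Tw)(\ones^Tp),
\]
with norm $\|\cdot\|$. This choice turns the optimality condition for a point of
minimum norm into condition~\eqref{eq:cover}.

\begin{lemma}\label{lem:norm}
If $w,p\in\reals^m_+$ satisfy $\langle w,p\rangle\ge\langle w,w\rangle$, then
\[
    \ones^Tw\le\ones^T(p\wedge w)+\Big(1-\frac1m\Big)\ones^Tp .
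\]
\end{lemma}

\paragraph{Proof.}
We may assume that $w\ne0$. If $m=1$, the hypothesis says that $p\ge w$, which
suffices. For $m\ge2$, write $u=\ones^Tp$, $s=\ones^Tw$, and $\mu=\max_iw_i$.
We must have $u\ge\mu$, since otherwise $u<\mu\le s$ and
\[
    \langle w,p\rangle\le\mu u+\beta su<\mu^2+\beta s^2\le\langle w,w\rangle .
\]
So $p_i$ and $w_i$ are both at most $u$, which means that
$\min\{p_i,w_i\}\ge p_iw_i/u$. Using the hypothesis, then $w^Tw\ge s^2/m$ and
$\beta+1/m=\gamma$, we find
\[
    \ones^T(p\wedge w)\ge\frac{w^Tp}{u}\ge\frac{w^Tw+\beta s^2}{u}-\beta s
    \ge\frac{\gamma s^2}{u}-\beta s\ge\gamma(2s-u)-\beta s .
\]
The right hand side equals $s-\gamma u$, because $2\gamma-\beta=1$. \qed

\paragraph{Reference prices.}
Split the blocks into consecutive windows $I_1,\dots,I_K$ of length at most
$L$, where $K=\lceil T/L\rceil\le2T/L$. Set $w^{K+1}=P\ones$. For
$k=K,\dots,1$, let $w^k$ be the point of minimum norm in
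\begin{equation}\label{eq:hull}
    \conv\big(\{w^{k+1}\}\cup\{\pi_t\mid t\in I_k\}\big).
\end{equation}
For $t\in I_k$, we take $w_t=w^k$ and $c_t(p)=p\wedge w^k$. Every point $p$
of~\eqref{eq:hull} satisfies $\langle w^k,p\rangle\ge\langle w^k,w^k\rangle$,
so lemma~\ref{lem:norm} gives~\eqref{eq:cover}.

\paragraph{Variation.}
The same optimality condition, at $p=w^{k+1}$, gives
\[
    \|w^{k+1}-w^k\|^2\le\|w^{k+1}\|^2-\|w^k\|^2 .
\]
These terms sum to at most $\|P\ones\|^2\le m^2P^2$. Since
$\|\cdot\|_1\le\sqrt m\,\|\cdot\|$, Cauchy--Schwarz gives
\begin{equation}\label{eq:variation}
    V=\sum_{k=1}^K\|w^{k+1}-w^k\|_1\le m^{3/2}P\sqrt K .
\end{equation}
The credit functions have variation at most $V$.

\paragraph{Charges.}
Let transaction $j$ arrive in window $k=k(j)$. There are three cases.
\begin{enumerate}
\item If $j$ is never included, set $h_j=(w^{k+1})^Ta_j$. The vector $w^{k+1}$
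is a convex combination of $P\ones$ and prices $\pi_t$ with $t>r_j$. As
$P\ge M$, inequalities~\eqref{eq:values} and~\eqref{eq:waiting}
give~\eqref{eq:never}.
\item If $j$ is included in a window $l>k$, again set $h_j=(w^{k+1})^Ta_j$. The
vector $w^{k+1}$ is a convex combination of $w^l$ and prices $\pi_t$ from
windows $k+1,\dots,l-1$, during which $j$ waits. By~\eqref{eq:included},
\[
    h_j\ge\min\{(w^l)^Ta_j,\;\rho_j^Ta_j-e_j\}\ge(\rho_j\wedge w^l)^Ta_j-e_j,
\]
which is~\eqref{eq:credit}.
\item If $j$ is included in window $k$, set $h_j=(w^k\vee w^{k+1})^Ta_j$. Then
\eqref{eq:credit} is immediate.
\end{enumerate}
(The second case is the reason that~\eqref{eq:hull} contains only $w^{k+1}$,
rather than all later prices.) So lemma~\ref{lem:cert} applies. The market
consumes at most $(L+\Delta)\ones$ in any window, so the correction made in the
third case satisfies
\begin{equation}\label{eq:correction}
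    \sum_j\big(v_j-(w^{k(j)+1})^Ta_j\big)_+\le\sum_j(v_j-h_j)_++(L+\Delta)V.
\end{equation}

\paragraph{The planner.}
Take any schedule with slack $\sigma$ and delay $D$. Let $x_j=\sum_tx_{jt}$,
and let $\hat y_t=\sum_{j:\,r_j=t}a_jx_j$ be its consumption, indexed by
arrival time. Writing $u_t=w^{k+1}$ for $t\in I_k$, its welfare satisfies
\begin{equation}\label{eq:weak}
    \sum_jv_jx_j\le\sum_j\big(v_j-(w^{k(j)+1})^Ta_j\big)_++\sum_{t=1}^Tu_t^T\hat y_t .
\end{equation}
Whatever the planner accepts from an interval $I$ is served within an interval
of length at most $|I|+D$. Hence
$\sum_{t\in I}(\hat y_t-\ones)\le(D+\sigma)\ones$. Apply this to the maximal
intervals of the level set $\{t\mid(u_t)_i>\theta\}$ and integrate over
$\theta\ge0$. The number of these intervals integrates to
$(u_T)_i+\sum_{t<T}((u_t)_i-(u_{t+1})_i)_+$, so
\[
    \sum_{t=1}^Tu_t^T\hat y_t\le\sum_{t=1}^T\ones^Tu_t+(D+\sigma)(mP+V)
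    \le\sum_{t=1}^T\ones^Tw_t+LV+(D+\sigma)(mP+V).
\]

\paragraph{Welfare bound.}
Combining this with~\eqref{eq:correction}, \eqref{eq:weak}, and
lemma~\ref{lem:cert}, and using $2L+3\Delta+D+\sigma\le5L$, we get
\[
    W^\star(\sigma,D)\le e^{\eta B}(1+\gamma+2\delta)W+4m\eps T+5LV+mPL .
\]
By~\eqref{eq:variation} and $L\le T$, the last two terms are at most
$(5\sqrt2+1)m^{3/2}P\sqrt{LT}$. This proves theorem~\ref{thm:main}. \qed

\subsection{Unrestricted delays}
We now prove theorem~\ref{thm:any}. Given reference prices $w_t\ge0$, we take
$h_j=\min_{t\ge r_j}w_t^Ta_j$. A schedule with no slack consumes at most
$\ones$ per block, so
\[
    W^\star(0,\infty)\le\sum_j(v_j-h_j)_++\sum_{t=1}^T\ones^Tw_t,
\]
and it suffices to check the conditions of lemma~\ref{lem:cert}. For general
$m$, they hold with $w_t=\pi_t$, $c_t=0$, and $\gamma=1$,
by~\eqref{eq:waiting}. This is the second claim of the theorem. In the rest of
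this subsection, $m=2$ and $\gamma=1/2$.

\paragraph{Reference prices.}
Write $i'$ for the resource other than $i$. For a nonempty set $J$ of blocks,
define
\[
    \phi(J)_i=\min_{t\in J}\big((\pi_t)_i+(\pi_t)_{i'}/2\big),
\]
and set $w_t=\phi(\{t,\dots,T\})$. These prices are nondecreasing in $t$, so
$h_j=w_{r_j}^Ta_j$. They satisfy $(w_t)_{i'}/2\le(w_t)_i\le3P/2$. It follows
that
\[
    c_{t,i}(u)=\min\Big\{u,\;(w_t)_i-\tfrac12\big((w_t)_{i'}-u/2\big)_+\Big\}
\]
defines credit functions, with $c_t\le w_t$, whose variation is at most
$\frac32\|w_T-w_1\|_1\le9P/2$. By the definition of $w_t$,
\[
    (w_t)_i-c_{t,i}((\pi_t)_i)
    =\max\Big\{(w_t)_i-(\pi_t)_i,\;\tfrac12\big((w_t)_{i'}-(\pi_t)_i/2\big)_+\Big\}
    \le(\pi_t)_{i'}/2 .
\]
Summing over $i$ gives~\eqref{eq:cover}.

\paragraph{Waiting transactions.}
Fix a transaction $j$ and write $a=(a_1,a_2)$ for its consumption. Let
$\theta_i=\min\{1,a_i/(2a_{i'})\}$, with $\theta_i=1$ if $a_{i'}=0$. Then
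$\theta_1+\theta_2\ge1$, and $a_i(p_i+p_{i'}/2)\ge\theta_ip^Ta$ for all
$p\ge0$. So, if $\pi_t^Ta\ge u$ for all $t\in J$, then
\begin{equation}\label{eq:two}
    a_i\phi(J)_i\ge\theta_iu\quad(i=1,2),\qquad\phi(J)^Ta\ge u .
\end{equation}
If $j$ is never included, taking $J=\{r_j,\dots,T\}$ and $u=v_j-e_j$
gives~\eqref{eq:never}.

\paragraph{Included transactions.}
Now let $j$ be included, and abbreviate $\rho=\rho_j$, $\omega=w_{s_j}$, and
$c=c_{s_j}(\rho)$, so that $c\le\rho\wedge\omega$. Subscripts $1$ and $2$ below
denote coordinates. We must show that $w_{r_j}^Ta\ge c^Ta-e_j$. This is clear
if $w_{r_j}=\omega$. Otherwise $J=\{r_j,\dots,s_j-1\}$ is nonempty,
$w_{r_j}=\phi(J)\wedge\omega$, and~\eqref{eq:two} holds with $u=\rho^Ta-e_j$,
by~\eqref{eq:included}. If $w_{r_j}=\phi(J)$, we are done. By symmetry, the
remaining case is $w_{r_j}=(\phi(J)_1,\omega_2)$, where
\[
    w_{r_j}^Ta\ge\theta_1\rho^Ta+a_2\omega_2-e_j .
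\]
This suffices if $\theta_1=1$. If not, then $a_2>0$ and $\theta_1=\lambda/2$
with $\lambda=a_1/a_2$. After dividing by $a_2$, it remains to show that
\[
    \frac{\lambda^2}2\rho_1+(\omega_2-c_2)\ge\lambda(c_1-\rho_2/2).
\]
Let $d=(c_1-\rho_2/2)_+$. Then $\rho_1\ge d$, and the definition of the credit
function gives $\omega_2-c_2\ge\frac12(\omega_1-\rho_2/2)_+\ge d/2$. The left
hand side is therefore at least $(\lambda^2+1)d/2\ge\lambda d$, as required.
This establishes~\eqref{eq:credit}, and lemma~\ref{lem:cert} with $V=9P/2$
proves theorem~\ref{thm:any}. \qed

\subsection{A stochastic model}\label{sec:stochastic}
Suppose that the batches of transactions arriving at successive blocks form a
stationary process. We do not assume independence, mixing, or ergodicity. In
this setting the restriction on delay can be dropped for every $m$.

\paragraph{Result.}
For any fixed $\sigma$, the limit
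$u^\star=\lim_{T\to\infty}\E[W^\star(\sigma,\infty)]/T$ exists, does not depend
on $\sigma$, and satisfies
\begin{equation}\label{eq:stationary}
    u^\star\le e^{\eta B}\Big(2-\frac1m+2\delta\Big)\liminf_{T\to\infty}\frac{\E[W]}T+4m\eps .
\end{equation}

\paragraph{Proof.}
Let $U_n$ be the expected value of the best fractional selection, with total
consumption at most $n\ones$, among the transactions arriving in $n$
consecutive blocks. Let $\bar u=\sup_nU_n/n\le mM$. Scaling down a schedule
shows that
\[
    \E[W^\star(\sigma,\infty)]\le(1+\sigma/T)U_T\le(T+\sigma)\bar u .
\]
On the other hand, a planner can serve the best selection from each window of
$n$ blocks evenly over the next window, so $\E[W^\star(0,2n)]\ge(T/n-2)U_n$.
Hence $u^\star=\bar u$. Apply theorem~\ref{thm:main} to $W^\star(0,2n)$, take
expectations, let $T\to\infty$, and take the supremum over $n$. \qed

\subsection{Discussion}
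None of these arguments needs the market's prices to converge. Only the
reference prices must move slowly, and they are computed in hindsight, as part
of the analysis.

\paragraph{Step size.}
The factor $e^{\eta B}$ is paid in exchange for a slack of order $1/\eta$. With
two resources, $\eta=1/8$, and $B=2$, the fraction in theorem~\ref{thm:any} is
about $0.52$ for small $\delta$.

\paragraph{The builder's role.}
When $b=\ones$, the base fees stay at the floor and the builder does all of the
work. The results then apply to myopic block packing. At the other extreme,
appendix~\ref{app:sequential} gives the same bounds when the base fees do all
of the work and the builder serves transactions in an arbitrary order.

\section{Lower bound}\label{sec:lower}
In this section, we bound the welfare of every other way of setting fees.

\paragraph{Fee markets.}
Before each block, a \emph{fee market} announces a fee for each transaction, as
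a nondecreasing function of its consumption. It may also announce a fee for the
block, as a nondecreasing function of total consumption; infinite values encode
limits. The builder picks a set of transactions that maximizes value minus
fees. The announcements may be random and may depend on the entire instance,
including its future.

Say that $j'$ \emph{dominates} $j$ if $a_{j'}\le a_j$ and $v_{j'}>v_j$. A fee
market never includes a transaction while leaving in the mempool one that
dominates it, since the builder would gain by exchanging them. This is the
property called myopic reasonableness in~\cite{ben}. Together with a bound
$\Gamma$ on the slack, which we take to be an integer, it is all that we use.

\begin{theorem}\label{thm:lower}
The following hold with arbitrarily small transactions.
\begin{enumerate}
\item[(a)] For $0<\zeta\le1$ and integers $\ell\ge1$ and $T>m\ell$, there is a
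periodic instance on which every fee market with slack $\Gamma$ has
\[
    \frac{W}{W^\star(0,2m\ell)}\le\frac{m}{2m-1}\,(1+\zeta)
    \Big(1+\frac{\Gamma+1}{\ell}\Big)\frac{T+\ell}{T-m\ell}.
\]
\item[(b)] Let $\alpha_3=59/101$, $\alpha_4=499/943$, and $\alpha_m=1/2$ for
$m\ge5$. If $m\ge3$, $\alpha>\alpha_m$, and $\Gamma=o(T)$, then there are
instances with arbitrarily large $T$ on which every fee market with slack
$\Gamma$ has $W\le\alpha W^\star(0,\infty)$.
\end{enumerate}
\end{theorem}

Part (a) is the bound of~\cite[Theorem~8]{ben}, in a form with short delays.
When $\Gamma=o(T)$, we may take $\ell=\lceil\sqrt{(\Gamma+1)T}\rceil=o(T)$ and
let $\zeta\to0$, so that the right hand side tends to $m/(2m-1)$. In both
parts, once values are scaled to satisfy~\eqref{eq:values}, the planner's
welfare per block for large $T$ is at least a positive constant depending only
on $M$, $m$, and $\alpha$. The additive terms in theorems~\ref{thm:main}
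and~\ref{thm:any} therefore do not affect the comparison.

\subsection{A periodic construction}
We describe transactions in \emph{units}. A unit is split into $N$ identical
transactions, where $N$ is as large as we like. Time is divided into phases,
and phase $k$ is assigned the resource $i(k)\equiv k\pmod m$.

\paragraph{Adversary.}
Every phase has $\ell$ blocks. Two batches arrive at the start of phase $k$.
The first has $\ell+\Gamma+1$ \emph{narrow} units, each with value $1+\zeta$,
consuming $1$ of resource $i(k)$ and nothing else. The second has $\ell$
\emph{wide} units, each with value $1$, consuming $\ones$.

\paragraph{Proof of (a).}
The market consumes at most $\ell+\Gamma$ of resource $i(k)$ in phase $k$, so a
narrow transaction is left over after every block. It dominates every wide
transaction. No wide transaction is ever included, and
$W\le(1+\zeta)(\ell+\Gamma+1)(T/\ell+1)$.

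Group the phases into cycles of $m$. In every block after the first cycle, the
planner serves $1/m$ of a unit from each narrow batch of the previous cycle,
and $1-1/m$ wide units from that cycle. This consumes exactly $\ones$, has delay
less than $2m\ell$, and gives welfare at least $(2-1/m)(T-m\ell)$. \qed

\paragraph{Stationary demand.}
Shifting this instance by a uniformly random offset within its period makes it
stationary and does not change the long run bounds. So the constant
in~\eqref{eq:stationary} is optimal among fee markets whose slack is bounded
independently of $T$.

\subsection{A geometric construction}
With unrestricted delays, the adversary can do better by making the phases ever
shorter and the resources ever more valuable. We may assume that $m\le5$, since
extra resources can be left unused.

\paragraph{Adversary.}
Let $\xi=3/4$. There are $n$ phases, and phase $k$ has $\ell\xi^k$ blocks,
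where $\ell$ is a multiple of $4^n$. At the start of phase $k$, there arrive
$\ell+\lceil(\Gamma+1)\xi^{-k}\rceil$ narrow units, each with value $1+\zeta$,
consuming $\xi^k$ of resource $i(k)$. There also arrive $\ell$ wide units, each
with value $1$, consuming $\xi^{k+d}$ of resource $i(k+d)$ for
$d=0,\dots,m-1$.

\paragraph{Proof of (b).}
As before, a narrow transaction of phase $k$ is left over after every block of
that phase. Every wide unit that has arrived by then consumes at least $\xi^k$
of resource $i(k)$, so its transactions are dominated. For fixed $n$, this gives
$W\le(1+\zeta)n\ell+o(\ell)$.

For the planner, define
\[
    g=\min\Big\{1,\;\frac{\xi+\xi^2+\dots+\xi^{m-1}}{1+(m-1)\xi^m}\Big\}.
\]
The numbers $1-g$ and $\xi^d-g\xi^m$, for $d=1,\dots,m-1$, are nonnegative and
sum to at least one. Choose nonnegative $\nu_0\le1-g$ and
$\nu_d\le\xi^d-g\xi^m$ that sum to exactly one. In each phase $k\ge m$, the
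planner serves, evenly over the blocks, $g\ell$ wide units of phase $k$ and
$\nu_d\ell$ narrow units of phase $k-d$, for $d=0,\dots,m-1$. No batch supplies
more than $\ell$ units in total. Over the phase, the consumption of resource
$i(k)$ is $(g+\nu_0)\ell\xi^k\le\ell\xi^k$, while that of resource $i(k-d)$,
for $d\ge1$, is
\[
    g\ell\xi^{k+m-d}+\nu_d\ell\xi^{k-d}\le\ell\xi^k .
\]
The schedule therefore has no slack, and
$W^\star(0,\infty)\ge(n-m+1)(1+g)\ell$. For $m=3,4,5$, we have $g=42/59$,
$444/499$, and $1$, so $1/(1+g)=\alpha_m$. Choosing $\zeta$ small and $n$
large, and then letting $\ell\to\infty$, proves the claim. \qed

\section{Conclusion}
For small, patient, truthfully reported transactions, pricing each resource by
its own multiplicative update asymptotically secures a fraction $m/(2m-1)$ of
the welfare of any planner with sublinear delays. No fee market with sublinear
slack secures more. With two resources the fraction is $2/3$ against every
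planner. In these settings, a better worst case guarantee cannot come from
better price discovery: it requires sometimes passing over a transaction that
offers more and consumes less. We have not determined the optimal fraction for
three or four resources with unrestricted delays. It would also be interesting
to know how long delays must be before any fraction of the welfare is lost, as
a function of the block limit and the step size.

\begin{thebibliography}{99}
\bibitem{adm} G.~Angeris, T.~Diamandis, and C.~Moallemi. Multidimensional
blockchain fees are (essentially) optimal. arXiv:2402.08661, 2024.

\bibitem{bn} M.~Babaioff and N.~Nisan. On the welfare of EIP-1559 with patient
bidders. In \emph{EC}, 2025. arXiv:2502.20031.

\bibitem{blm} S.~Balseiro, H.~Lu, and V.~Mirrokni. The best of many worlds:
dual mirror descent for online allocation problems. \emph{Operations Research},
71(1), 2023.

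\bibitem{ben} A.~Ben Eliezer and N.~Nisan. Online block packing and
multidimensional EIP-1559. arXiv:2507.12357, version of June 2026.

\bibitem{bff} B.~Berger, E.~Felten, and R.~Fritsch. The economic security of
exponential EIP-1559. arXiv:2610.10333, 2026.

\bibitem{buchbinder} N.~Buchbinder and J.~Naor. The design of competitive
online algorithms via a primal-dual approach. \emph{Foundations and Trends in
Theoretical Computer Science}, 3(2--3), 2009.

\bibitem{eip1559} V.~Buterin, E.~Conner, R.~Dudley, M.~Slipper, I.~Norden, and
A.~Bakhta. EIP-1559: Fee market change for ETH 1.0 chain, 2019.

\bibitem{cmw} D.~Crapis, C.~Moallemi, and S.~Wang. Optimal dynamic fees for
blockchain resources. arXiv:2309.12735, 2023.

\bibitem{deca} T.~Diamandis, A.~Evans, T.~Chitra, and G.~Angeris. Designing
multidimensional blockchain fee markets. In \emph{AFT}, 2023.

\bibitem{gilbert} E.~Gilbert. An iterative procedure for computing the minimum
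of a quadratic form on a convex set. \emph{SIAM Journal on Control}, 4(1), 1966.

\bibitem{kkpz} A.~Kiayias, E.~Koutsoupias, G.~Panagiotakos, and K.~Zioga.
One-dimensional vs.\ multi-dimensional pricing in blockchain protocols.
arXiv:2506.13271, 2025.

\bibitem{lnpr} N.~Lavee, N.~Nisan, M.~Pai, and M.~Resnick. Does your blockchain
need multidimensional transaction fees? Preprint, 2025.

\bibitem{neely} M.~Neely. Universal scheduling for networks with arbitrary
traffic, channels, and mobility. In \emph{CDC}, 2010.

\bibitem{rou} T.~Roughgarden. Transaction fee mechanism design. In \emph{EC},
2021.
\end{thebibliography}

\appendix

\section{Builders that do not optimize}\label{app:sequential}
Here we update the prices after every transaction and drop the hard block
limit. We assume that $a_j\le(B-1)\ones$ for all $j$, where, as before,
$e^{\eta B}\le2$ and $\eps\le M$.

\paragraph{Update rule.}
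The market keeps a backlog $z$, initially zero, and quotes the prices
$p=\eps\exp(\eta z)$. As long as some transaction in the mempool has
$v_j\ge p^Ta_j$, the builder appends any one such transaction to the block, and
$z$ is replaced by $z+a_j$. The choice may be adversarial. When there is no such
transaction, the block closes and $z$ is replaced by $(z-\ones)_+$.

\paragraph{Result.}
Set
\[
    P=8m^2M+4mM\log(4M/\eps),\qquad\Delta=\frac1\eta\log\frac P\eps .
\]
This market has slack $\Delta$, and theorems~\ref{thm:main} and~\ref{thm:any}
and the bound~\eqref{eq:stationary} hold for it with $\delta=0$. The cost is
that the size of a single block is bounded only through the slack.

\paragraph{Proof.}
We first bound the prices, using the function
\[
    \Phi=\sum_{i=1}^m\big(p_i-2M\log(p_i/\eps)\big).
\]
Including $j$ raises $\ones^Tp$ by at most $2\eta p^Ta_j\le2\eta M\ones^Ta_j$,
so it does not increase $\Phi$. Closing a block raises the logarithmic terms by
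at most $2mM\eta$ in total. If some $p_i\ge4mM$, then $z_i\ge1$ and closing
lowers $p_i$ by $(1-e^{-\eta})p_i\ge2mM\eta$, so again $\Phi$ does not
increase. Otherwise, $\Phi\le4m^2M$ after closing. Hence $\Phi\le4m^2M$ at all
times. Each term of $\Phi$ is at least $p_i/2-2M\log(4M/\eps)$, so
$\ones^Tp\le P$ and $z\le\Delta\ones$ at all times. This gives the slack.

Now let $\pi_t$ be the prices just before block $t$ closes, and let $\rho_j$ be
the prices quoted to $j$ when it is included. Then
\eqref{eq:errors}--\eqref{eq:included} hold with all errors equal to zero. It
remains to check lemma~\ref{lem:revenue}. Fix a resource, drop its index, and
let $z_t$ be the backlog at the start of block $t$. Including $j$ raises
$\Psi_t$ by at most $e^{\eta(B-1)}f_t(\rho_j)a_j$, and closing the block lowers
it by at least $e^{-\eta}f_t(\pi_t)-2\eps$. So
\[
    f_t(\pi_t)\le e^{\eta B}\sum_{j:\,s_j=t}f_t(\rho_j)a_j
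    +e^\eta\big(\Psi_t(z_t)-\Psi_t(z_{t+1})+2\eps\big),
\]
and summing as we did for~\eqref{eq:drift} proves the lemma. The rest
of~\S\ref{sec:gap} uses only this lemma, the
inequalities~\eqref{eq:values} and~\eqref{eq:errors}--\eqref{eq:included}, the
slack $\Delta$, and the bounds $M\le P$ and $\pi_t\le P\ones$. \qed

\end{document}
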